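# Polynomial Inapproximability of Maximum Trace and RNA Sequence Alignment under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kececioglu, Lenhof, Mehlhorn, Mutzel, Reinert and Vingron brought polyhedral methods to sequence alignment through two problems, Maximum Trace and RNA Sequence Alignment. We show that, under the Exponential Time Hypothesis, there is a constant $\delta>0$ such that neither problem can be approximated in polynomial time within a factor $n^{\delta}$, where $n$ is the total sequence length. For Maximum Trace the number of sequences is part of the input. For RNA Sequence Alignment two sequences suffice, with arbitrary pseudoknots allowed. Under the randomized form of the hypothesis, the same bound holds for contact map overlap of self-avoiding walks in the cubic lattice and for the longest common pattern of two permutations. The main step is a subexponential reduction from satisfiability to two-prover games with a constant number of rounds whose soundness error is polynomially small in their size.

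*Key words:* Multiple Sequence Alignment; RNA Sequence Alignment; Contact Map Overlap; Hardness of Approximation; Two-Prover Games

## 1 Introduction

Dynamic programming aligns a few sequences efficiently, but its cost grows exponentially with the number of sequences and with the complexity of their structure. Kececioglu et al. [21] proposed to write alignment problems as integer programs, strengthen their relaxations by facets, and apply branch-and-cut. They left open whether this approach can be as successful for alignment as it is for the Traveling Salesman Problem.

Its success depends on how close an efficiently computable bound can come to the optimum. We show that in the worst case it stays a polynomial factor away. We assume the Exponential Time Hypothesis (ETH): satisfiability of 3CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [15].

### The Maximum Trace Problem

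An *alignment graph* has the positions of the input sequences as vertices, and its edges join positions of different sequences. An alignment *realizes* an edge if it puts both ends in one column. The *Maximum Trace Problem* (MT) asks for an alignment whose realized edges have maximum weight. Kececioglu [20] proved it NP-hard. For two sequences it is polynomial, and its polytope is completely described in [21].

### The RNA Sequence Alignment Problem

In the two-sequence *RNA Sequence Alignment Problem* (RSA) we are also given disjoint, possibly crossing, base pairs of the first sequence. Two non-crossing alignment edges form a *base pair edge* if they map a given base pair to two complementary bases. The goal is to maximize the weight of the realized alignment edges and base pair edges. Structures of bounded treewidth can be aligned in polynomial time [26].

*Contact map overlap* (CMO) is a variant without weights or alignment graph. Given two graphs on ordered vertex sets, one seeks an order-preserving partial bijection that maps as many edges as possible onto edges. The contact map of a self-avoiding lattice walk joins its non-consecutive vertices at distance one. The *longest common pattern* problem (LCP) asks for longest order-isomorphic subsequences of two permutations.

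Goldman, Istrail and Papadimitriou [14] showed that CMO is MAX SNP-hard for matchings, and gave a 3-approximation for walks in $\mathbb Z^2$. For walks in $\mathbb Z^3$ an $O(\sqrt n)$-approximation is known [1], and the same holds for LCP [7]. Approximation schemes have been ruled out for related models [17,18]. Stronger bounds for RSA can be obtained by encoding Densest $k$-Subgraph. Manurangsi's results [22] then give a factor $n^{1/(\log\log n)^{O(1)}}$ under ETH, and every factor $n^{o(1)}$ under the stronger Gap-ETH. We know of no earlier polynomial lower bound under either hypothesis for any of the four problems.

**Theorem 1** *Assume ETH. There is $\delta>0$ such that no polynomial-time algorithm approximates the optimum value of either of the following problems within a factor $n^\delta$, where $n$ is the total sequence length:*

*(a) MT with unit weights and an unrestricted number of sequences;*

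*(b) two-sequence RSA with arbitrary pseudoknots, even if the alignment graph is a perfect matching.*

*If ETH holds for randomized algorithms, the same is true for*

*(c) LCP, and CMO of two self-avoiding walks in $\mathbb Z^3$ whose contact maps are matchings.*

In particular, under ETH every relaxation of the MT or RSA polytope that can be optimized in polynomial time has an integrality gap above $n^\delta$ infinitely often.

### Two-prover games

A *$t$-round game of size $K$* is played by a verifier and two provers $P_1,P_2$ who cannot communicate. Here $K$ is a power of two, and all messages lie in $[K]=\{1,\dots,K\}$. The verifier draws $\omega$ uniformly from a set $\Omega$ with $|\Omega|\le K$. It asks $P_1$ one question, asks $P_2$ a sequence of $t$ questions, and accepts or rejects. A question may depend on $\omega$ and on all earlier answers. An answer depends only on the questions that its prover has received so far. The verifier is given by explicit tables.

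We write $\mathrm{opt}$ for the largest number of accepted $\omega$ that a pair of strategies achieves. The *value* of the game is $\mathrm{opt}/|\Omega|$.

**Theorem 2** *For every integer $k\ge1$ there are constants $t$ and $\delta>0$ with the following property. A 3CNF formula with $N$ clauses, $N$ sufficiently large, can be transformed in deterministic time $2^{O(N/\log^kN)}$ into a $t$-round game of size $K\geq N$. The value of the game is $1$ if the formula is satisfiable and at most $K^{-\delta}$ otherwise.*

An error polynomially small in the size is the goal of the sliding scale conjecture [5], which asks in addition for one round and a polynomial reduction. Dinur, Harsha and Kindler [11] reach such an error with polyloglogarithmically many provers. They note that parallel repetition with subexponential blow-up gives two provers only the error $K^{-1/\Theta(\log\log K)}$. There are known obstacles to derandomizing the repetition [12].

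Our new tool is a commitment to a permutation. The first prover receives random labels on $\ell$ points and returns them permuted. The second prover later names the images of some sets, and supports these claims by recovering the labels piece by piece. This costs $O(\ell)$ bits, although the permutation holds about $\ell\log\ell$ bits. We use the difference to replace long answers by pointers into a sorted list. The pointers themselves are never sent.

Several ideas come from elsewhere. Two-prover commitments go back to [6], commitment through a secret random query appears in [16], and commitments to permutations are used in cryptographic shuffles [27]. Cygan et al. [8] exploit the $\ell\log\ell$ bits of a permutation in lower bounds for exact algorithms. Our outer test is a standard manifold-versus-point test [24], used in a proof composition in the sense of [3]. Lemma 14 follows the restriction method of direct product testing [10].

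### Guide to the paper

Section 2 expresses games as alignment problems and derives Theorem 1 from Theorem 2. Section 3 constructs the commitment. Section 4 proves Theorem 2, and Section 5 discusses what remains open. A reader interested only in games may skip Section 2.

## 2 A characterization of games as alignment problems

In this section $t$ is fixed and $K\ge 2t$. We assume that the last question to $P_2$ is $\omega$ itself. This can be arranged by adding a round whose answer is ignored. A *play* is a choice of $\omega$ and of all answers on which the verifier accepts. We assume that a play exists, so that $\mathrm{opt}\ge1$.

### 2.1 Games as RSA instances

Let $P$ be the number of plays. Each play gives each prover a *history*, the alternating sequence of its questions and answers. Two plays *clash at $P_i$* if their histories for $P_i$ differ and the first difference is an answer.

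A set of plays is clash-free exactly when one pair of strategies produces all of them. A pair of strategies produces at most one play for each $\omega$. Hence the largest clash-free set has size $\mathrm{opt}$.

Let $<_i$ order the plays lexicographically by their history for $P_i$, with ties broken by a fixed order. Define $<_i'$ in the same way, but compare answers in reverse. Two plays clash at $P_i$ if and only if $<_i$ and $<_i'$ disagree on them.

**Lemma 3** *In time polynomial in $K$ one can construct an RSA instance whose alignment graph is a perfect matching and whose optimum lies between $2P\cdot\mathrm{opt}$ and $4P\cdot\mathrm{opt}$.*

**Proof.** Both sequences are $\mathtt G^P\mathtt C^P$. The halves of the first sequence are indexed by the plays in the orders $<_1$ and $<_2$. The halves of the second are indexed in the orders $<_1'$ and $<_2'$.

For each play, its two positions in the first sequence form a base pair. Each of them is joined by an alignment edge of weight 1 to the position of that play in the corresponding half of the second sequence. This creates one base pair edge per play, which gets weight $2P$.

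A set of base pair edges can be realized exactly when its plays are clash-free. The alignment edges contribute at most $2P$ in total. □

**Lemma 4** *In randomized time polynomial in $K$ one can construct a number $B$, an LCP instance and a CMO instance as in Theorem 1(c). With probability at least $0.9$, both optima lie between $B\cdot\mathrm{opt}$ and $2B\cdot\mathrm{opt}$.*

**Proof.** A set with two linear orders is a permutation. Take the permutations $(<_1,<_2)$ and $(<_1',<_2')$ of the plays, and put $B=(8P)^3$. For each play draw a uniform permutation of length $B$, and substitute it as a block for that play in both permutations.

Two independent blocks share a pattern of length $j=256P^2$ with probability at most $\binom Bj^2/j!\le 2^{-j}$. Assume that this happens for no two distinct plays.

A clash-free set gives a common pattern of length $B\cdot\mathrm{opt}$. Conversely, a common pattern is monotone in the first order, so it links fewer than $2P$ pairs of blocks. Pairs belonging to different plays contribute at most $2Pj=B$ points. The plays linked to themselves are clash-free and contribute at most $B\cdot\mathrm{opt}$.

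A permutation $\pi$ of $[M]$ defines an ordered matching in which all left ends precede all right ends, and the $i$-th left end is joined to the $\pi(i)$-th right end. The CMO optimum of two such matchings equals the LCP optimum, and isolated vertices do not change it.

It remains to realize the matching by a walk. In the plane $z=0$, traverse the rows $y=4i$, $0\le x\le 4M+4$, for $i=1,\dots,M$ in serpentine fashion. Continue to $y=4M+8$, then to $x=4$, and rise to $z=2$. There traverse the columns $x=4j$, $0\le y\le4M+8$, for $j=1,\dots,M$ in serpentine fashion. In column $j=\pi(i)$, replace the point $(4j,4i,2)$ by the three points $(4j,y,1)$ with $|y-4i|\le1$. The only contacts are between $(4\pi(i),4i,0)$ and $(4\pi(i),4i,1)$. □

### 2.2 Games as MT instances

We pass through an intermediate problem. A *consensus instance* consists of a number $Z$ and a list of *guests*. Each guest is a sequence of *items* $(z,a)\in[Z]\times[K]$. For $w\in[K]^Z$, the *score* of a guest is the maximum length of a subsequence in which $z$ strictly increases and every item has $a=w(z)$. Let $\mathrm{cons}$ be the maximum over $w$ of the total score.

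**Lemma 5** *In time polynomial in $K$ one can construct a consensus instance and a number $B\ge1$ with $B\cdot\mathrm{opt}/2\le\mathrm{cons}\le2B\cdot\mathrm{opt}$.*

**Proof.** Put $R=K^{6t+2}$ and identify $[R]$ with a field. Compose its $R^2$ affine maps with a fixed map onto $[K]$ that has equal fibres. This gives $R^2$ labelings $\Lambda:[R]\to[K]$. The values of a random labeling are uniform and pairwise independent. All but a $1/R$ fraction of the labelings are *balanced*, that is, have equal fibres.

The positions $z$ are divided into *windows*, indexed lexicographically by $[R]^{2t}$. Each window has one position for each question to $P_1$. Thus $w$ specifies a strategy $f$ of $P_1$ in every window.

A complete history $\theta$ of $P_2$ names $\omega$ and hence the question $c(\theta)$ to $P_1$. Let $A(\theta)$ be the set of answers of $P_1$ that extend $\theta$ to a play. If $\theta$ names no valid $\omega$, this set is empty.

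For a labeling $\Lambda$, a prefix $i\in[R]^{2j}$ and a history $\theta$ of $j$ rounds, define a sequence $G(i,\theta)$ as follows.

- If $j=t$, it lists the items $((i,c(\theta)),a)$ with $a\in A(\theta)$.
- If $j<t$, it is the concatenation of the sequences $G(iuv,\theta\Lambda(u)a)$ over $(u,a,v)\in[R]\times[K]\times[R]$, in lexicographic order.

Each labeling contributes the guest $G(\emptyset,\emptyset)$. Put $B=R^{2t+2}/K^t$.

For a strategy $f$ and a complete $\theta$, let $V_f(\theta)$ be 1 if $f(c(\theta))\in A(\theta)$ and 0 otherwise. For shorter histories put
$$V_f(\theta)=\frac1K\sum_c\max_aV_f(\theta ca).$$
Then $\max_fV_f(\emptyset)=\mathrm{opt}/K^t$. If every window holds an optimal $f$, every balanced guest has score at least $R^{2t}\mathrm{opt}/K^t$. This proves the lower bound.

Now fix any $w$. Let $s(i,\theta)$ be the score of $G(i,\theta)$ divided by the number of windows with prefix $i$. The window and the labeling determine all questions, so a guest mentions only one position per window. Hence $s\le1$.

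Let $\Phi(i,\theta)$ be the average of $V_f(\theta)$ over the windows with prefix $i$, and put
$$\varepsilon(i)=\max_\theta\,\bigl(s(i,\theta)-\Phi(i,\theta)\bigr)^+.$$
This is 0 when $j=t$.

Let $j<t$. For fixed $u$, both $a$ and $v$ are nondecreasing along an admissible subsequence. So at most $K$ values of $v$ are used with more than one $a$. Therefore
$$s(i,\theta)\le\frac KR+\mathop{\rm avg}_{u,v}\max_as(iuv,\theta\Lambda(u)a)\le\frac KR+\mathop{\rm avg}_{u,v}\varepsilon(iuv)+\mathop{\rm avg}_ug_u(\Lambda(u)),$$
where $g_u(c)\in[0,1]$ is the average of $\max_aV_f(\theta ca)$ over the windows with prefix $iu$.

For random $\Lambda$ the last term has mean $\Phi(i,\theta)$ and variance at most $1/R$. There are at most $K^{2t}$ histories, so
$$\mathbb E\,\varepsilon(i)\le \frac KR+\frac{K^{2t}}{\sqrt R}+\mathop{\rm avg}_{u,v}\mathbb E\,\varepsilon(iuv).$$
It follows that $\mathbb E\,\varepsilon(\emptyset)\le2tK^{2t}/\sqrt R\le K^{-t}$. The total score is thus at most $B(\mathrm{opt}+1)$. □

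**Lemma 6** *From a consensus instance with $J\ge1$ items one can construct, in time polynomial in $J,Z,K$, a number $B'$ and a unit-weight MT instance whose optimum lies between $B'\cdot\mathrm{cons}$ and $2B'(\mathrm{cons}+1)$.*

**Proof.** Put $Y=KJ^2$ and $B'=J^2Y$. Create $J^2$ *hub* sequences, each with positions $[Z]\times[2Y]$ in lexicographic order. For $y\in[Y]$, the *line* $(z,a,y)$ consists of position $(z,y+aj)$ of hub $j$, for $j=1,\dots,J^2$. Two lines share at most one vertex.

Each guest becomes a sequence in which the item $(z,a)$ is replaced by $Y$ consecutive positions. The $y$-th of these is joined to all vertices of the line $(z,a,y)$.

For any $w$, the lines $(z,w(z),y)$ are disjoint and appear in the same order in all hubs. Make them columns, and add the positions of an optimal subsequence of every guest. This gives the lower bound.

Conversely, consider any alignment. Call a line *heavy* in a column if the column contains at least $2J$ of its vertices. A column has fewer than $J$ heavy lines, because $J$ of them would cover at least $2J^2-\binom J2>J^2$ hub vertices.

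If a hub vertex lies on exactly one line $(z,a,y)$ that is heavy in its column, give it the letter $a$. Give all other hub vertices arbitrary letters. Call a realized edge *faithful* if its hub end carries the letter of the item at its other end.

A guest position has fewer than $2J$ unfaithful edges, whether or not its line is heavy in its column. So there are at most $2J\cdot JY=2B'$ unfaithful edges.

Fix a hub and $y\in[2Y]$. The letters at its positions $(z,y)$ form a word $w$. Realized edges between two sequences do not cross, so the faithful edges at these positions select an admissible subsequence of every guest. There are at most $\mathrm{cons}$ of them. Summing over the $2B'$ choices gives the upper bound. □

**Proof of Theorem 1 from Theorem 2.** Take $k=1$. If the game has no play, the formula is unsatisfiable. Otherwise Lemmas 3–6 give instances of length $n\le K^{O(1)}$ whose optima determine $\mathrm{opt}$ within a factor 12. For a small enough $\delta'>0$, an $n^{\delta'}$-approximation therefore distinguishes value 1 from value at most $K^{-\delta}$. This decides satisfiability in time $2^{O(N/\log N)}$. Randomness is used only in Lemma 4. □

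## 3 Committing to a permutation

### 3.1 Mathematical preliminaries

We write $\mathrm{dist}$ for Hamming distance and put $(u\circ\pi)_i=u_{\pi(i)}$.

We use McDiarmid's inequality [23]. If a function of $\ell$ uniform bits changes by at most $c$ when one bit changes, it deviates from its mean by $\xi$ in a given direction with probability at most $\exp(-2\xi^2/(c^2\ell))$. In particular, the mean distance to a subset of $\{0,1\}^\ell$ of density $p$ is at most $\sqrt{\ell\ln(1/p)/2}$.

We also need four known theorems. For $f:\{0,1\}^\ell\to\{\pm1\}$, let $W^j[f]$ be its Fourier weight at level $j$.

**Theorem 7** [13] *Every such $f$ differs from some function $\pm(-1)^{u_i}$ on an $O(1-W^1[f])$ fraction of the inputs.*

**Theorem 8** [19] *There are constants $d$ and $\kappa>0$ such that for every $s\ge3$ there are permutations $\tau_1,\dots,\tau_d$ of $[s]$ with the following property. If $O$ is $[s]$ or the set of ordered pairs of distinct elements of $[s]$, then every $U\subseteq O$ satisfies*
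$$\sum_j|\tau_j(U)\setminus U|\ge\kappa\min(|U|,|O\setminus U|).$$

Kassabov proves that the symmetric groups have Cayley graphs that are bounded-degree expanders. Theorem 8 follows because both actions are transitive.

**Theorem 9** [4] *For every $e\ge2$ there is $c_0\in(0,1/4]$ such that the following holds for all sufficiently large fields $F$ of size $q$ and all $D\le q^{c_0}$. Suppose that $f:F^e\to F$ satisfies*
$$\mathbb E_{u,v\in F^e}\max_{\deg A\le D}\Pr_{\zeta\in F}[A(\zeta)=f(u+\zeta v)]\ge q^{-c_0}.$$
*Then $f$ agrees with some polynomial of total degree at most $D$ on at least a $2q^{-1/4}$ fraction of $F^e$.*

This is a weak form of the Arora–Sudan low-degree test.

**Theorem 10** [9,25] *There are $\alpha>0$, integers $\Delta,c_1$, and a polynomial reduction with the following property. It maps a 3CNF formula with $N_0$ clauses to one with $N$ variables, $N_0\le N=O(N_0\log^{c_1}N_0)$, each occurring in at most $\Delta$ clauses. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least $\alpha N$ clauses.*

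### 3.2 The structure of almost isometric relations

Call $\mathcal R\subseteq\{0,1\}^\ell\times\{0,1\}^\ell$ *$\gamma$-isometric* if
$$|\mathrm{dist}(u,u')-\mathrm{dist}(v,v')|\le\gamma\ell\qquad\text{for all }(u,v),(u',v')\in\mathcal R.$$

**Lemma 11** *For every $\varepsilon>0$ there is $\gamma\in(0,1)$ such that the following holds for large $\ell$. Let $\mathcal R$ be $\gamma$-isometric, with a domain of density at least $2^{-\gamma\ell}$. Then there are a permutation $\pi$, a vector $o$ and a set $E$ of density at most $\exp(-\varepsilon^2\ell/16)$ such that*
$$\mathrm{dist}(v,(u\circ\pi)\oplus o)\le\varepsilon\ell\qquad\text{for all }(u,v)\in\mathcal R\text{ with }u\notin E.$$

**Proof.** Let $\mathcal D$ be the domain. For every $u$ choose a nearest $\bar u\in\mathcal D$ and a vector $\Phi(u)$ with $(\bar u,\Phi(u))\in\mathcal R$. The mean of $\mathrm{dist}(u,\mathcal D)$ is at most $\sqrt\gamma\,\ell$. Put $\theta=3\sqrt\gamma$. For any coupling of two uniform vectors $u,u'$ we get
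$$|\mathbb E\,\mathrm{dist}(\Phi(u),\Phi(u'))-\mathbb E\,\mathrm{dist}(u,u')|\le\theta\ell.\tag{1}$$

Let $W^0,W^1$ be the Fourier weights averaged over the coordinates of $\Phi$. For independent $u,u'$, (1) gives $W^0\le2\theta$. For vectors whose bits have correlation $1/2$, it gives
$$W^0+\tfrac12W^1+\tfrac14(1-W^0-W^1)\ge\tfrac12-2\theta.$$
Hence $W^1\ge1-14\theta$. By Theorem 7 there are a map $\psi:[\ell]\to[\ell]$ and a vector $o$ with $\mathbb E\,\mathrm{dist}(\Phi(u),(u\circ\psi)\oplus o)=O(\theta\ell)$.

Let $u'$ be $u$ with all bits outside the image of $\psi$ flipped. Then $u'\circ\psi=u\circ\psi$, so (1) shows that the image misses only $O(\theta\ell)$ points. Changing $\psi$ in that many places gives a permutation $\pi$.

Write $\Pi(u)=(u\circ\pi)\oplus o$. By Markov's inequality, at least half of all $u_0$ satisfy
$$\mathrm{dist}(u_0,\mathcal D)+\mathrm{dist}(\Phi(u_0),\Pi(u_0))=O(\theta\ell).$$
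Let $E$ be the set of points at distance more than $\varepsilon\ell/4$ from all these $u_0$. Its density is at most $\exp(-2(\varepsilon\ell/4-\sqrt\ell)^2/\ell)\le\exp(-\varepsilon^2\ell/16)$.

For $(u,v)\in\mathcal R$ with $u\notin E$, take such a $u_0$ within distance $\varepsilon\ell/4$, and compare $(u,v)$ with $(\bar u_0,\Phi(u_0))$. This gives
$$\mathrm{dist}(v,\Pi(u))\le2\,\mathrm{dist}(u,u_0)+\gamma\ell+O(\theta\ell),$$
which is at most $\varepsilon\ell$ for small $\gamma$. □

### 3.3 The membership test

Let $s\ge3$, and let $\mathcal W\subseteq\{0,1\}^s$ be a code of minimum distance at least $s/4$. Let $(C_p)_{p\in\mathcal P}$ be subsets of $\mathcal W$, where $\mathcal P$ is ordered and $|\mathcal P|\le\sqrt m$.

Put $I=[m]\times[s]$ and $\ell=ms$. A vector in $\{0,1\}^I$ consists of $m$ blocks of length $s$. The permutations of Theorem 8 act on $I$ through the second coordinate.

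The verifier and $P_2$ hold a vector $a\in\mathcal W^m$, which $P_1$ does not see. Honest provers both know $p_1,\dots,p_m$ with $a_g\in C_{p_g}$ for all $g$. The test uses a label alphabet $\Sigma$.

1. The verifier sends a uniform $x\in\Sigma^I$ to $P_1$. The answer is a vector $x'\in\Sigma^I$ and a sorted list $p_1'\le\dots\le p_m'$, given by its multiplicities.

2. The verifier sends a uniform $r\in\{0,1\}^I$ to $P_2$. The answer is $b,r'\in\{0,1\}^I$. This defines $d+2$ *claims*
$$(r,r'),\qquad(r\oplus a,\;r'\oplus b),\qquad(r\circ\tau_j,\;r'\circ\tau_j)\quad(1\le j\le d).$$
For $c\in\{0,1\}^{d+2}$, let $A_c$ be the set of indices at which the left sides of the claims show the pattern $c$. Define $B_c$ likewise for the right sides.

3. For each $c$ in lexicographic order there is one round. The verifier sends the restriction $x'_{B_c}$ to $P_2$, who answers with a guess for $x_{A_c}$.

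4. The verifier accepts if $|A_c|=|B_c|$ for all $c$, all guesses are correct, and $b_j\in C_{p'_j}$ for all $j\in[m]$.

For constant $|\Sigma|$ the test has a constant number of rounds and uses $O(\ell)$ bits.

Honest provers always pass. They sort the $p_g$ by a canonical permutation $\rho$, so that $p'_j=p_{\rho(j)}$. They put $\pi(j,z)=(\rho(j),z)$ and answer $x'=x\circ\pi$, $b=a\circ\pi$ and $r'=r\circ\pi$. Since $\pi$ commutes with every $\tau_j$, we have $A_c=\pi(B_c)$, and $P_2$ can make all guesses correctly.

**Theorem 12** *For every $\lambda\in(0,1)$ there are $\Sigma$ and $\beta>0$, independent of $s$, such that the following holds for large $m$. Fix a strategy of $P_1$ and a set $\mathcal S$ with $|\mathcal S|\le2^\ell$. For each $\sigma\in\mathcal S$ fix an input $a^\sigma$ and a strategy of $P_2$. Then there are $p_1(x),\dots,p_m(x)\in\mathcal P$, not depending on $\sigma$, such that for uniform $\sigma,x,r$*
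$$\Pr[\text{the test accepts and }a^\sigma_g\notin C_{p_g(x)}\text{ for more than }\lambda m\text{ indices }g]\le3\cdot2^{-\beta\ell}.$$

**Proof.** Put $\varepsilon=\lambda/(24d/\kappa+8)$ and take $\gamma$ from Lemma 11. Put $\beta=\min(\gamma,\varepsilon^2/20)$ and $\theta=\gamma/(8\cdot4^{d+2})$. Choose $\Sigma$ with $|\Sigma|^\theta\ge2^5$.

*Step 1: the accepted claims are almost isometric.* A *run* is a pair $(\sigma,r)$. It determines the claims and the rules by which $P_2$ guesses. Say that $x$ *supports* a run if $|A_c|=|B_c|$ for all $c$ and all guesses are correct.

Call $x$ *exceptional* if it supports two runs, possibly equal, that have fewer than $|\Sigma|^{(1-\theta)\ell}$ common supporters. There are at most $2^{4\ell}$ pairs of runs. So $x$ is exceptional with probability at most $2^{4\ell}|\Sigma|^{-\theta\ell}\le2^{-\ell}$.

Consider two runs with at least $|\Sigma|^{(1-\theta)\ell}$ common supporters. Let $X$ be a uniform common supporter, and let $X'$ be the labels that $P_1$ returns for it. Measure entropy to base $|\Sigma|$. The guesses recover $X$ from $X'$, so both have entropy at least $(1-\theta)\ell$. Hence $H(X_S)$ and $H(X'_S)$ lie between $|S|-\theta\ell$ and $|S|$ for every $S\subseteq I$.

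Let $A,B$ be the unions of the $A_c$ and of the $B_c$ over an initial segment of the patterns in the first run. Let $\tilde A,\tilde B$ be such unions for the second run and any initial segment. Because the guesses are made in order, $X_A$ is a function of $X'_B$, and $X_{\tilde A}$ is a function of $X'_{\tilde B}$. Consequently
$$|A\cup\tilde A|-\theta\ell\le H(X_{A\cup\tilde A})\le|B\cup\tilde B|,$$
$$|A\cap\tilde A|-\theta\ell\le H(X_{A\cap\tilde A})\le I(X'_B;X'_{\tilde B})\le|B\cap\tilde B|+\theta\ell.$$
Since $|A|=|B|$ and $|\tilde A|=|\tilde B|$, the numbers $|A\cap\tilde A|$ and $|B\cap\tilde B|$ differ by at most $2\theta\ell$.

Taking differences of initial segments, $|A_c\cap\tilde A_{c'}|$ and $|B_c\cap\tilde B_{c'}|$ differ by at most $8\theta\ell$ for all $c,c'$. Now take one claim from each run. The distance between their left sides is a sum of at most $4^{d+2}$ numbers $|A_c\cap\tilde A_{c'}|$. The distance between their right sides is the corresponding sum of the $|B_c\cap\tilde B_{c'}|$. The two distances differ by at most $\gamma\ell$.

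Thus, for every non-exceptional $x$, the claims of all runs accepted with $x$ form a $\gamma$-isometric relation.

*Step 2: the permutation almost commutes with the $\tau_j$.* Fix a non-exceptional $x$ with which at least a $2^{-\beta\ell}$ fraction of the runs is accepted. The remaining $x$ contribute at most $2^{-\ell}+2^{-\beta\ell}$ to the probability in the theorem, and for them we choose the $p_g(x)$ arbitrarily.

The domain of the relation contains every accepted $r$, so Lemma 11 gives $\pi$, $o$ and $E$. Call a run *regular* if none of its left sides lies in $E$. Each left side is uniformly distributed. So a run is irregular with probability at most $(d+2)\exp(-\varepsilon^2\ell/16)\le2^{-\beta\ell-1}$.

In an accepted regular run, comparing the first claim with each of the others gives
$$\mathrm{dist}(b,a^\sigma\circ\pi)\le2\varepsilon\ell,\tag{2}$$
$$\mathrm{dist}\bigl((r\circ\tau_j\circ\pi)\oplus(r\circ\pi\circ\tau_j),\;o\oplus(o\circ\tau_j)\bigr)\le2\varepsilon\ell.\tag{3}$$

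Suppose that $\tau_j\pi$ and $\pi\tau_j$ differ at more than $6\varepsilon\ell$ points. Then the left side of (3) has mean above $3\varepsilon\ell$, and it changes by at most 2 with each bit of $r$. So (3) holds with probability at most $\exp(-\varepsilon^2\ell/2)<2^{-\beta\ell-1}$, contrary to the choice of $x$. Hence they differ at no more than $6\varepsilon\ell$ points.

*Step 3: the permutation moves whole blocks.* Let $\mathcal G=\{(i,\pi(i)):i\in I\}$. For $j,g\in[m]$, split the pairs $((j,z),(g,z'))$ into a diagonal class, where $z=z'$, and an off-diagonal class.

Let $\mathrm{def}_j$ be the sum of $\min(|\mathcal G\cap O|,|O\setminus\mathcal G|)$ over all classes $O$ with first block $j$. Apply Theorem 8 to every class. With Step 2 this gives
$$\sum_j\mathrm{def}_j\le6d\varepsilon\ell/\kappa.$$

Suppose that $\mathrm{def}_j<s/4$. Exactly $s$ pairs of $\mathcal G$ start in block $j$, so $\mathcal G$ fills more than half of one of these classes. An off-diagonal class has at least $2s$ elements, so this class is diagonal. Thus there is $\rho(j)$ with $\pi(j,z)=(\rho(j),z)$ for all but $\mathrm{def}_j$ values of $z$.

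Since $\pi$ is injective, so is $\rho$. Extend $\rho$ to a permutation of $[m]$ and put $p_{\rho(j)}(x)=p'_j$.

Consider an accepted regular run. By (2), the inequality
$$\mathrm{def}_j+\mathrm{dist}(b_j,(a^\sigma\circ\pi)_j)<s/4$$
fails for at most $(24d/\kappa+8)\varepsilon m=\lambda m$ blocks $j$. For every other $j$, the codewords $b_j$ and $a^\sigma_{\rho(j)}$ are at distance less than $s/4$. They are therefore equal, and $a^\sigma_{\rho(j)}\in C_{p'_j}$. Adding the three error probabilities proves the theorem. □

## 4 The game for satisfiability

Start with a formula with $N_0$ clauses and apply Theorem 10. From now on $N$ is the number of variables of the resulting formula. All estimates are for large $N$, and constants may depend on $k$.

### 4.1 Construction

Put $e=4(k+c_1)+1$ and $\lambda=\alpha/(16\Delta)$, and take $c_0$ from Theorem 9. Let $F$ be the field of size $q=2^h$, where $h$ is least with $q^{c_0}\ge\log N$. Thus $h=\Theta(\log\log N)$. Fix $F_0\subseteq F$ of size $\lfloor(\log N)^{1/4}\rfloor$ and put $D=e|F_0|$.

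Add dummy variables and divide the variables into $m=\lceil N/|F_0|^e\rceil$ *groups*, each identified with $F_0^e$. An assignment to a group extends to a polynomial on $F^e$ of total degree at most $D$.

Take a constant-degree expander on the clauses whose nontrivial normalized eigenvalues are at most $1/2$ in absolute value. Let $Q$ be a random walk on it with $W=\lceil8\Delta/\alpha\rceil hm$ steps. By [2], it avoids a given set of density $\mu$ with probability at most $(1-\mu/2)^W$. There are at most $\Delta N$ clauses, so
$$\Pr[Q\text{ avoids a given set of at least }\alpha N/2\text{ clauses}]\le q^{-2m}.\tag{4}$$

Put $L=\lceil6W/(\lambda m)\rceil=O(h)$. A group is *overloaded* if more than $L$ of its variables occur in $Q$. At most $\lambda m$ groups are overloaded. In every group we *open* exactly $L$ variables by a fixed rule, which opens all variables occurring in $Q$ unless the group is overloaded.

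Fix distinct $\xi_1,\dots,\xi_L\in F$ and put $V(\xi)=\prod_i(\xi-\xi_i)$. Let $\Gamma_g:F\to F^e$ be the curve of degree less than $L$ that maps $\xi_i$ to the $i$-th opened variable of group $g$. For independent uniform $u_g,v_g\in F^e$, define the surface
$$U_g(\xi,\zeta)=\Gamma_g(\xi)+V(\xi)u_g+\zeta v_g.$$
Independently choose $\sigma_g$ uniformly from $(F\setminus\{\xi_1,\dots,\xi_L\})\times F$, and put $T_g=U_g(\sigma_g)$.

Let $\mathcal P$ be the set of polynomials $p(\xi,\zeta)$ of degree at most $LD$ in $\xi$ and at most $D$ in $\zeta$ whose *view* $(p(\xi_i,0))_{i\le L}$ lies in $\{0,1\}^L$. Then
$$|\mathcal P|\le2^{O(hLD^2)}=2^{o(\log N)}\le\sqrt m.$$

Put $s=6(3h+L)$ and $\ell=ms$. The greedy Gilbert–Varshamov construction gives an injective encoding $\mathrm{Enc}:F^3\times\{0,1\}^L\to\{0,1\}^s$ of distance at least $s/4$. For $p\in\mathcal P$ let
$$C_p=\{\mathrm{Enc}(\varsigma,p(\varsigma),\text{view of }p):\varsigma\in F^2\}.$$

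The game proceeds as follows. Malformed answers are rejected.

1. $P_1$ receives $Q$, all surfaces $U_g$ and the labels $x$. It answers as in the membership test.
2. $P_2$ receives $T=(T_g)_g$ and answers $\eta(T)\in F^m$.
3. $P_2$ receives $Q$, all surfaces and $\sigma=(\sigma_g)_g$. It answers with values $y_g\in\{0,1\}^L$ for the opened variables of each group.
4. The membership test is completed with $a_g=\mathrm{Enc}(\sigma_g,\eta_g,y_g)$.
5. The verifier accepts if the test accepts and $y$ satisfies every clause of $Q$ whose variables are all opened.

The number of rounds is constant. All coins and messages have $O(\ell)$ bits, so we may take $K=2^{\Theta(\ell)}\ge N_0$, where
$$\ell=\Theta(hm)=O(N_0/\log^kN_0).$$
Since $s=O(\log\log N)$, the code and the permutations of Theorem 8 can be found by exhaustive search in polynomial time. The game is therefore constructed in time $2^{O(\ell)}$.

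Suppose that the formula is satisfiable. Let $A_g$ be the polynomial extending a satisfying assignment on group $g$. The provers answer $\eta_g=A_g(T_g)$, open the true values, and use $p_g=A_g\circ U_g$ in the test. The verifier always accepts.

### 4.2 Soundness

Assume that the formula is unsatisfiable, and fix strategies of both provers. For each $Q$ and $U=(U_g)_g$, apply Theorem 12 with $\mathcal S$ the set of all $\sigma$. We obtain polynomials $p_g$ that depend only on $Y=(Q,U,x)$. Note that $Y$ is independent of $\sigma$.

Let $G\subseteq[m]$ with $|G|\ge(1-\lambda)m$. Call $Y$ *$G$-satisfying* if the views of the $p_g$ satisfy every clause of $Q$ whose variables are all opened and lie in groups of $G$. For any function $\phi:(F^e)^m\to F^m$, define the event
$$\mathcal E_G(\phi):\qquad Y\text{ is }G\text{-satisfying, and }p_g(\sigma_g)=\phi_g(T)\text{ for all }g\in G.$$
Theorem 12 gives
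$$\Pr[\text{accept}]\le3\cdot2^{-\beta\ell}+\sum_G\Pr[\mathcal E_G(\eta)].\tag{5}$$

We first bound these probabilities for *product functions*, whose $g$-th component depends only on $T_g$.

**Lemma 13** *Every product function $f=(f_g)_g$ satisfies $\Pr[\mathcal E_G(f)]<q^{-c_0\lambda m/4}$.*

**Proof.** Let $\mathcal L_g$ be the set of polynomials of degree at most $D$ that agree with $f_g$ on at least a $q^{-1/4}$ fraction of $F^e$. Two of them agree on at most a $D/q$ fraction. Inclusion–exclusion therefore gives $|\mathcal L_g|\le2q^{1/4}$. Call a point *explained* if $f_g$ agrees there with a member of $\mathcal L_g$.

Replace the values of $f_g$ at the explained points by random ones. A fixed polynomial matches at least $q^{e-1/4}$ of the new values with probability at most $\exp(-q^{e-1/2})$, by Hoeffding's inequality. There are at most $q^{(D+1)^e}$ polynomials of degree at most $D$. So for some replacement, the new function agrees with each of them on less than a $2q^{-1/4}$ fraction. By Theorem 9 its mean agreement on lines is below $q^{-c_0}$.

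Fix $Q$. For $\xi\notin\{\xi_1,\dots,\xi_L\}$, the map $\zeta\mapsto U_g(\xi,\zeta)$ is a uniformly random line. Hence the quantity
$$\mathbb E_\xi\max_{\deg A\le D}\Pr_\zeta[A(\zeta)=f_g(U_g(\xi,\zeta))\text{ and }U_g(\xi,\zeta)\text{ is unexplained}]$$
has mean below $q^{-c_0}$ over $U_g$. Call $g$ *bad* if it exceeds $q^{-c_0/2}$. Given $Q$, groups are bad independently, each with probability at most $q^{-c_0/2}$.

Call $g\in G$ *stray* if it is not bad and $p_g\ne A\circ U_g$ for all $A\in\mathcal L_g$. This is a property of $Y$. For a stray group, the Schwartz–Zippel lemma gives
$$\Pr_{\sigma_g}[p_g(\sigma_g)=f_g(T_g)]\le q^{-c_0/2}+|\mathcal L_g|\cdot3LD/q\le3q^{-c_0/2}.$$
So the probability that $\mathcal E_G(f)$ holds with more than $\lambda m$ bad groups, or with more than $\lambda m$ stray groups, is at most $(2^m+3^m)q^{-c_0\lambda m/2}$.

In the remaining case, discard the groups that are bad, stray, overloaded or outside $G$. There are at most $4\lambda m$ of them, and they meet at most $8\lambda\Delta N=\alpha N/2$ clauses. For every other group, $p_g=A_g\circ U_g$ with $A_g\in\mathcal L_g$.

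Set a variable of such a group to true if $A_g$ equals 1 at it, and to false otherwise. This partial assignment violates at least $\alpha N/2$ clauses that avoid the discarded groups. It agrees with the views of the $p_g$, and $Y$ is $G$-satisfying. Hence $Q$ contains none of these clauses.

The lists $\mathcal L_g$ do not depend on $Q$. There are at most $(2q^{1/4}+1)^m\le q^m$ choices of the discarded groups and the $A_g$. By (4) the remaining case has probability at most $q^{-m}$. Since $q\to\infty$, the lemma follows. □

**Lemma 14** *Fix $\beta'\in(0,1)$. For large $N$, if $\Pr[\mathcal E_G(\eta)]\ge q^{-\beta'm}$, then some product function $f$ satisfies $\Pr[\mathcal E_G(f)]\ge q^{-6e\sqrt{\beta'}m}$.*

**Proof.** Set $\eta_g=p_g=0$ for $g\notin G$, which does not change the event. Measure entropy and relative entropy to base $q$. Let $\nu$ be the law of $(Y,\sigma)$ conditioned on $\mathcal E_G(\eta)$. Its relative entropy with respect to the original law is at most $\beta'm$. We claim that under $\nu$
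$$H(\eta_S\mid T_S)\le4e\beta'm\qquad\text{for every }S\subseteq[m].\tag{6}$$

Write $\bar S=[m]\setminus S$. Draw a second vector $\sigma'$ from $\nu$ conditioned on $(Y,\sigma_S)$, independently of $\sigma_{\bar S}$, and let $T'_g=U_g(\sigma'_g)$. In the *reference law*, $Y$, $\sigma$ and $\sigma'_{\bar S}$ are independent and unconditioned. By the chain rule, our joint law has relative entropy at most $2\beta'm$ with respect to it.

We have $T'_S=T_S$ and $\eta_S(T')=(p_g(\sigma_g))_{g\in S}=\eta_S(T)$. Therefore
$$H(\eta_S\mid T_S)\le I(T_{\bar S};T'_{\bar S}\mid T_S)\le e(2m-|S|)-H(T,T'_{\bar S}).$$

Call $g\in\bar S$ *degenerate* if $\sigma_g=(\xi,\zeta)$ and $\sigma'_g=(\xi',\zeta')$ satisfy $V(\xi)\zeta'=V(\xi')\zeta$. Let $J$ be the number of degenerate groups. Under the reference law and given $(Q,\sigma,\sigma')$, all the $T_g$ and the $T'_g$ of the nondegenerate $g\in\bar S$ are independent and uniform. Hence, under our law,
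$$H(T,T'_{\bar S})\ge e(2m-|S|-\mathbb EJ)-2\beta'm.$$

Under the reference law, groups are degenerate independently with probability $1/q$. So $q^J$ has mean at most $2^m$ there. The variational inequality for relative entropy gives $\mathbb EJ\le2\beta'm+m/h$. Since $h\to\infty$, these bounds prove (6).

By the chain rule,
$$H(\eta_S\mid T_S)\ge\sum_{g\in S}H(\eta_g\mid T_S,\eta_{S\setminus g}).$$
Average this over all $S$ of size $\lfloor\sqrt{\beta'}m\rfloor+1$ and use (6). We find a set $S_0$ of size $\lfloor\sqrt{\beta'}m\rfloor$ such that $Z=(T_{S_0},\eta_{S_0})$ satisfies
$$\sum_gH(\eta_g\mid T_g,Z)\le4e\sqrt{\beta'}m,\qquad H(Z)\le(e+1)\sqrt{\beta'}m.$$

Choose a product function at random. First draw $z$ from the law of $Z$ under $\nu$. Then, independently for every $g$ and every point $u$, draw $f_g(u)$ from the law of $\eta_g$ given $T_g=u$ and $Z=z$. Use any value if this condition has probability zero.

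For a fixed outcome in $\mathcal E_G(\eta)$, we have $f(T)=\eta(T)$ with probability at least $\nu(Z)\prod_g\nu(\eta_g\mid T_g,Z)$. By Jensen's inequality,
$$\mathbb E_f\Pr[\mathcal E_G(f)]\ge q^{-\beta'm}\,q^{-H(Z)-\sum_gH(\eta_g\mid T_g,Z)}\ge q^{-6e\sqrt{\beta'}m}.\qquad\square$$

**Proof of Theorem 2.** Size, running time and completeness were shown in Section 4.1. Put $\beta'=(c_0\lambda/(24e))^2$. Lemmas 13 and 14 give $\Pr[\mathcal E_G(\eta)]<q^{-\beta'm}$ for every $G$. By (5), the value of the game for an unsatisfiable formula is at most
$$3\cdot2^{-\beta\ell}+2^m2^{-\beta'hm}=2^{-\Omega(\ell)}=K^{-\Omega(1)}.\qquad\square$$

## 5 Conclusion

Under ETH, Maximum Trace and RNA Sequence Alignment are hard to approximate within a fixed power of the sequence length. No efficiently separable family of valid inequalities can then close the worst-case gap of their relaxations to a subpolynomial factor. Such guarantees must use properties of the input. Since Theorem 2 holds for every $k$, it is enough to assume that for some $k$ satisfiability cannot be decided in time $2^{O(N/\log^kN)}$.

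Three questions remain. Our exponent $\delta$ is very small and far from the square-root ratios known for LCP and for CMO in the cubic lattice. Our reduction takes subexponential time, so it does not give polynomial hardness from $\mathrm P\ne\mathrm{NP}$ alone. Finally, the second prover answers in several rounds. Alignments can express this through the order of their positions, but ordinary binary constraints do not do so directly. A one-round version of Theorem 2 would extend the result to Label Cover.
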